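# A SHORT PROOF OF LOCAL CONVERGENCE FOR THE SYMMETRIC RANK-ONE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kelley and Sachs proved that the SR1 iteration with the usual skipping rule is locally q-linearly convergent, provided that the Jacobian is Lipschitz continuous and nonsingular at the root, the initial Jacobian error is small and symmetric, and the steps used for updates are uniformly linearly independent. We derive their theorem from one inequality for a single update. The proof does not use linear independence, so that hypothesis can be dropped. The same argument covers structured updates.

**Key words.** SR1 update, local convergence, bounded deterioration, Schatten quasi-norm

**AMS(MOS) subject classifications.** 65H10, 65K10, 90C53

## 1. Introduction.

The symmetric rank-one (SR1) method [3] corrects an approximate Jacobian by the symmetric matrix of rank one that enforces the secant equation. The aim of this paper is a short proof of the local convergence theorem of Kelley and Sachs [11, Theorem 2.4], under fewer hypotheses.

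The problem is to solve $F(x)=0$ in $R^N$. Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.

ASSUMPTION 1.1. *$F(x^*)=0$, the Jacobian $F'$ exists and has Lipschitz constant $\gamma$ on a ball $\{x : \|x-x^*\|<\delta\}$, and $J=F'(x^*)$ is nonsingular.*

Given $x_n$ and an approximation $B_n$ to $J$, the iteration computes

$$s_n=-B_n^{-1}F(x_n),\qquad x_{n+1}=x_n+s_n,\qquad y_n=F(x_{n+1})-F(x_n), \tag{1.1}$$

and $r_n=y_n-B_ns_n$. Fix $\sigma\in(0,1)$. In the terminology of [11], $s_n$ is a **major step** if

$$|r_n^Ts_n|\ge\sigma\|r_n\|\|s_n\|>0, \tag{1.2}$$

and then

$$B_{n+1}=B_n+\frac{r_nr_n^T}{r_n^Ts_n}, \tag{1.3}$$

so that $B_{n+1}s_n=y_n$. Any other step is **minor**, and $B_{n+1}=B_n$.

The bounded deterioration theory of Broyden, Dennis, and Moré [4] controls the Jacobian error in a norm. One SR1 update can multiply the norm of that error by $\sigma^{-1}$, even when $F$ is linear, so the analysis of SR1 has taken other routes.

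Conn, Gould, and Toint [7] showed that old secant equations remain approximately valid for a while. They deduced that $B_n\to J$ if the iterates converge, (1.2) holds, and the steps are uniformly linearly independent. Arguillère [1] extended this to general convergent sequences of symmetric matrices. The proof in [11] builds on [7]. One induction bounds the exponential growth of the error within a block of major steps, and a second bounds the error along each earlier step of the block. Linear independence then makes the error small again, so that the argument can be restarted.

The multistep superlinear rates in [12] and [5] do not need linear independence, but they assume that the matrices stay bounded and that (1.2) always holds. Ye, Lin, Zhang, and Chang [14] avoid it for strongly convex minimization by rescaling $B_n$ to keep the error positive semidefinite. A result without independence for a different rank-one update is given in [10].

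We return to the scheme of [4] and change the measure of the error. If $F$ is linear and $E=B-J$ is symmetric, a major step replaces $E$ by $E-Ess^TE/(s^TEs)$. This is Wedderburn's rank reduction [13]: the norm may rise, but the rank falls. Rank is too fragile for nonlinear problems, so we use the continuous substitute $\sum_j|\lambda_j(E)|^p$, where the $\lambda_j$ are the eigenvalues and $p>0$ is small. This quantity has bounded deterioration (Lemma 2.2), and local convergence follows by summing a geometric series (Theorem 2.3). The proof needs no estimates along earlier steps, no blocks, no restart, and no linear independence.

Trace and determinant potentials for quasi-Newton methods go back to Byrd and Nocedal [6], and are used for SR1 with semidefinite errors in [14]. The integral identity in the proof of Lemma 2.2 is of the type introduced by Coulson [8]; see [2] for $p$th powers. We have not found Lemma 2.2 itself, or Theorem 2.3 without an independence hypothesis, in the literature.

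The entire proof is in § 2.1 and § 2.2. In § 2.3 we show what linear independence adds, and § 3 treats structured updates.

## 2. Basic Lemmas and Convergence Results.

Write

$$e_n=x_n-x^*,\qquad E_n=B_n-J,\qquad \beta=\|J^{-1}\|,\qquad p=\sigma/2 .$$

For a real symmetric matrix $E$ with eigenvalues $\lambda_1,\dots,\lambda_N$, set

$$\Phi(E)=\sum_{j=1}^N|\lambda_j|^p,\qquad\text{so that}\qquad \|E\|^p\le\Phi(E)\le N\|E\|^p. \tag{2.1}$$

### 2.1. Stability.

The first lemma is the textbook estimate for a Newton-like step [9]. It holds however $B_n$ was obtained.

LEMMA 2.1. *Let Assumption 1.1 hold, and suppose that $\|e_n\|<\delta$ and*

$$q_n:=2\beta(\|E_n\|+\gamma\|e_n\|)<1 .$$

*Then $B_n$ is nonsingular,*

$$\|e_{n+1}\|\le q_n\|e_n\|,\qquad\text{and}\qquad \|y_n-Js_n\|\le\gamma\|e_n\|\|s_n\|. \tag{2.2}$$

*Proof.* Since $\beta\|E_n\|\le1/2$, the matrix $B_n$ is nonsingular and $\|B_n^{-1}\|\le2\beta$. On the ball $\|x-x^*\|\le\|e_n\|$, the map $F(x)-Jx$ has Lipschitz constant $\gamma\|e_n\|$. Applied to $x_n$ and $x^*$, this gives the first estimate, because

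$$e_{n+1}=B_n^{-1}\big(E_ne_n-(F(x_n)-Je_n)\big).$$

So $x_{n+1}$ lies in the same ball, and the pair $x_{n+1},x_n$ gives the second estimate. □

The second lemma concerns matrices only.

LEMMA 2.2. *Let $E$ be real symmetric, let $u,v\in R^N$ be unit vectors with $|u^Tv|\ge\sigma$, and let $E_+=E+c\,uu^T$ with $c$ real. Then*

$$\Phi(E_+)\le\Phi(E)+2\|E_+v\|^p-\theta|c|^p, \tag{2.3}$$

*where $\theta>0$ depends only on $\sigma$.*

*Proof.* The case $c=0$ is trivial. Since (2.3) is homogeneous in $(E,c)$, we may assume that $|c|=\sigma^{-2}$. Put $\eta=\|E_+v\|$.

For real $a$, a change of scale gives

$$\int_0^\infty\log|1+ita|\,\frac{dt}{t^{1+p}}=\kappa|a|^p, \tag{2.4}$$

where $\kappa\in(0,\infty)$ is the value of the integral for $a=1$. Summing over eigenvalues,

$$\kappa\big(\Phi(E_+)-\Phi(E)\big)=\int_0^\infty\log Q(t)\,\frac{dt}{t^{1+p}},\qquad Q(t)=\left|\frac{\det(I+itE_+)}{\det(I+itE)}\right| .$$

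We use the identity $\det(M+zuu^T)=(1+zu^TM^{-1}u)\det M$ once in each direction. First, since $\|(I+itE)^{-1}\|\le1$,

$$Q(t)=\big|1+itc\,u^T(I+itE)^{-1}u\big|\le1+t\sigma^{-2}. \tag{2.5}$$

Second, $(I+itE_+)^{-1}$ has real part $G^{-1}$, where $G=I+t^2E_+^2$. By the Cauchy–Schwarz inequality,

$$\sigma^2\le(u^TG^{-1}u)(v^TGv)=(u^TG^{-1}u)(1+t^2\eta^2).$$

Bounding a modulus from below by the imaginary part, we get

$$\frac1{Q(t)}=\big|1-itc\,u^T(I+itE_+)^{-1}u\big|\ge t\sigma^{-2}\,u^TG^{-1}u\ge\frac{t}{1+t^2\eta^2}. \tag{2.6}$$

On $(0,1)$ use $\log Q\le t\sigma^{-2}$, from (2.5). On $(1,\infty)$ use $\log Q\le2\log|1+it\eta|-\log t$, from (2.6). The integrand in (2.4) is nonnegative, so

$$\kappa\big(\Phi(E_+)-\Phi(E)\big)\le\frac{1}{\sigma^2(1-p)}+2\kappa\eta^p-\frac1{p^2}\le2\kappa\eta^p-\frac2{\sigma^2},$$

because $p=\sigma/2<1/2$. As $\sigma^{-2}\ge|c|^p$, this proves (2.3) with $\theta=2/\kappa$. □

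### 2.2. Convergence Results.

THEOREM 2.3. *Let Assumption 1.1 hold, let $\sigma,\rho\in(0,1)$, and let $E_0$ be symmetric. If $\|e_0\|$ and $\|E_0\|$ are sufficiently small, then every $B_n$ is nonsingular and*

$$\|e_{n+1}\|\le\rho\|e_n\|\qquad\text{for all } n\ge0 .$$

*It suffices that $\|e_0\|<\delta$ and $2\beta(\Delta+\gamma\|e_0\|)\le\rho$, where*

$$\Delta=\left(N\|E_0\|^p+\frac{2(\gamma\|e_0\|)^p}{1-\rho^p}\right)^{1/p},$$

*and in that case $\|E_n\|\le\Delta$ for all $n$.*

*Proof.* The updates keep $E_n$ symmetric. We show by induction that

$$\|e_n\|\le\rho^n\|e_0\|\qquad\text{and}\qquad\Phi(E_n)\le\Phi(E_0)+2\sum_{j<n}(\gamma\rho^j\|e_0\|)^p. \tag{2.7}$$

This is clear for $n=0$. If it holds for $n$, then $\|E_n\|\le\Delta$ by (2.1), so Lemma 2.1 applies with $q_n\le\rho$. Hence $B_n$ is nonsingular and $\|e_{n+1}\|\le\rho\|e_n\|$.

If $s_n$ is major, then by (1.2) and (1.3) Lemma 2.2 applies to $E_n$ and $E_{n+1}$ with $u=r_n/\|r_n\|$ and $v=s_n/\|s_n\|$. The secant equation says that $E_{n+1}s_n=y_n-Js_n$, so $\|E_{n+1}v\|\le\gamma\|e_n\|$ by (2.2). Therefore

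$$\Phi(E_{n+1})\le\Phi(E_n)+2(\gamma\|e_n\|)^p-\theta\|B_{n+1}-B_n\|^p. \tag{2.8}$$

If $s_n$ is minor, (2.8) is trivial. In both cases (2.7) follows for $n+1$. □

Theorem 2.4 of [11] is the special case in which the major steps are also uniformly linearly independent. We have not optimized the constants, and the explicit neighborhood is very small when $\sigma$ is small.

### 2.3. Uniform Linear Independence.

Nothing in this subsection is needed for Theorem 2.3. The independence hypothesis of [11] is as follows.

ASSUMPTION 2.1. *The major steps form an infinite sequence of consecutive blocks of a fixed length $\bar k$. Each block contains $N$ steps which, after normalization, are the columns of a matrix whose smallest singular value is at least a fixed $c_{min}>0$.*

This hypothesis identifies the limit of the matrices. The existence of the limit comes from the last term of (2.8), which we have so far discarded.

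COROLLARY 2.4. *Under the hypotheses of Theorem 2.3, including its smallness conditions, the matrices $B_n$ converge. If also Assumption 2.1 holds, then $B_n\to J$ and $x_n\to x^*$ q-superlinearly.*

*Proof.* Summing (2.8) gives $\theta\sum_n\|B_{n+1}-B_n\|^p\le\Delta^p$. Since $p<1$, the series $\sum_n\|B_{n+1}-B_n\|$ converges as well, so $E_n$ has a limit $E_\infty$. Along the major steps,

$$\|E_\infty s_n\|/\|s_n\|\le\|E_\infty-E_{n+1}\|+\gamma\|e_n\|\to0 .$$

If $S_m$ is the matrix that Assumption 2.1 provides for the $m$th block, then $c_{min}\|E_\infty\|\le\|E_\infty S_m\|\to0$. Thus $E_\infty=0$, and $q_n\to0$ in (2.2). □

*Remark.* If Assumption 2.1 is kept, the route of [7] and [11] can also be condensed to one inequality. Suppose that $q_j\le\rho$ for $j<n$, and put $\eta=\gamma\|e_0\|$ and $L=1+\sigma^{-1}$. For a major step $s_j$ with $j<n$, its normalization $v$, and any unit vector $w$, (1.2), (2.2), and symmetry give

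$$\sigma\|(E_{j+1}-E_j)w\|\le|v^T(E_{j+1}-E_j)w|\le\eta+\|E_jw\| .$$

Hence $\|E_{j+1}w\|+\eta\le L(\|E_jw\|+\eta)$. If fewer than $2\bar k$ major steps have been taken, this yields $\|E_n\|\le L^{2\bar k}(\|E_0\|+\eta)$. Otherwise the last $2\bar k$ of them contain a whole block. The error along each normalized step of that block was at most $\eta$ just after its own update, so $\|E_n\|\le2\sqrt N L^{2\bar k}\eta/c_{min}$. Both bounds are independent of $n$ and give $q_n\le\rho$ for small initial errors. Unlike that of Theorem 2.3, this neighborhood depends on $\bar k$ and $c_{min}$, which are properties of steps not yet taken.

## 3. Structured Updates.

Now let $F'=A+C$, where $C$ is computed exactly and has Lipschitz constant $\gamma_C$ on the ball of Assumption 1.1. The matrix $B_n$ approximates only $A(x^*)$. The structured iteration of [11, § 3] takes

$$s_n=-(B_n+C(x_n))^{-1}F(x_n),\qquad r_n=y_n-C(x_{n+1})s_n-B_ns_n,$$

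and applies (1.2) and (1.3) with this $r_n$. Put $D_n=B_n-A(x^*)$. The full Jacobian error is now $E_n=D_n+C(x_n)-C(x^*)$.

THEOREM 3.1. *Let Assumption 1.1 hold, let $C$ be as above, let $\sigma,\rho\in(0,1)$, and let $D_0$ be symmetric. If $\|e_0\|$ and $\|D_0\|$ are sufficiently small, then the structured iteration is well defined and $\|e_{n+1}\|\le\rho\|e_n\|$ for all $n\ge0$.*

*Proof.* Let $\tilde\gamma=\gamma+\gamma_C$. In Lemma 2.1, applied to the matrix $B_n+C(x_n)$, we have $q_n\le2\beta(\|D_n\|+\tilde\gamma\|e_n\|)$. When that lemma applies and $s_n$ is major, the vector

$$D_{n+1}s_n=(y_n-Js_n)-(C(x_{n+1})-C(x^*))s_n$$

has norm at most $\tilde\gamma\|e_n\|\|s_n\|$. These are the only two estimates involving $F$ in the proof of Theorem 2.3. That proof therefore holds with $D_n$ and $\tilde\gamma$ in place of $E_n$ and $\gamma$. □

Since $\|D_0\|\le\|E_0\|+\gamma_C\|e_0\|$, this contains Theorem 3.4 of [11], again without the independence hypothesis.
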